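# Optimal Matrix–Vector Methods for $\ell_p$ Regression with a Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares problem with condition number $\kappa$ can be solved with $\mathcal O(\kappa\log(1/\varepsilon))$ matrix–vector products. We determine the corresponding complexity of regularized $\ell_p$ regression for $1\le p<2$. For an $m\times n$ matrix with $m\ge 2n$, reaching relative accuracy $\varepsilon$ takes $\Theta(\min\{n,\kappa(m/\varepsilon)^{(2-p)/(2+p)}\})$ products when $1<p<2$, and $\Theta(\min\{n,\kappa m^{1/3}\varepsilon^{-2/3}\})$ products when $p=1$. The constants depend only on $p$. The upper bound is deterministic and allows any nonnegative convex regularizer. The lower bound holds for randomized algorithms without a regularizer. In particular, no method has a dimension-free linear rate, even when the matrix has orthonormal columns.

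## 1 Introduction

Let $1\le p<2$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $\omega$ be a convex regularizer. We study

$$
\min_{u\in\mathbb R^n}\Big\{F(u):=\frac1p\|Au-b\|_p^p+\omega(u)\Big\} \tag{1}
$$

when $A$ is available only through products with $A$ and $A^\top$. Xin and Deng (2026) showed that the best objective gap a deterministic method can guarantee after $Q$ products has order

$$
m^{1-p/2}\big(\|A\|D/Q\big)^p, \tag{2}
$$

where $D$ bounds the initial distance to a minimizer.

Their experiments vary the condition number of $A$ from $1$ to $10^4$, and it has a large effect. Yet (2) does not involve the condition number, and the matrices in their lower bound are badly conditioned. Their hard instances are also consistent linear systems, which one least-squares solve would finish. It is therefore unclear whether (2) measures the difficulty of the $\ell_p$ loss or only that of the linear algebra. How many products does $\ell_p$ regression need when $A$ is well conditioned?

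### 1.1 Contributions

Suppose that $A$ has condition number at most $\kappa$, and that we want $F(u)-F^\star\le\varepsilon F(u_0)$. Define

$$
\mathcal N_p(m,\varepsilon):=\begin{cases}(m/\varepsilon)^{\frac{2-p}{2+p}},&1<p<2,\\[2pt](m/\varepsilon^2)^{1/3},&p=1.\end{cases}
$$

First, we give a deterministic method that uses $\mathcal O(\kappa\,\mathcal N_p(m,\varepsilon))$ products (Theorem 3.2). In the same parameters, (2) gives $\mathcal O(\kappa\, m^{1/p-1/2}\varepsilon^{-1/p})$. At $p=3/2$, for example, the bound drops from $\kappa m^{1/6}\varepsilon^{-2/3}$ to $\kappa(m/\varepsilon)^{1/7}$.

Second, we prove that every randomized method needs $\Omega(\min\{n,\kappa\,\mathcal N_p(m,\varepsilon)\})$ products (Theorem 3.5). Since $n$ products reveal $A$, the complexity is determined jointly in $m$, $n$, $\kappa$ and $\varepsilon$, with no logarithmic gap.

Finally, we determine what a factorization is worth. If $A^\top A$ is supplied for free, the factor $\kappa$ disappears and nothing else changes (Corollary 3.6). The rate (2) does not improve at all: it remains optimal for randomized methods on matrices with orthonormal columns (Corollary 3.7).

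### 1.2 Related work

**Matrix–vector complexity of linear systems.** The bound $\kappa\log(1/\varepsilon)$ is optimal for randomized linear-system solvers in high dimension (Dereziński et al., 2026; Shamir, 2026). Braverman et al. (2020) used rotational invariance to prove lower bounds linear in the dimension, and transferred them from an eigenvalue problem to least squares. Our lower bound follows that general plan. It starts from a null-vector problem with two-sided queries and must end at a well-conditioned matrix.

**Reweighted least squares.** Adil et al. (2019) solve unregularized $\ell_p$ regression with $\widetilde{\mathcal O}(m^{(2-p)/(2+p)})$ weighted linear systems and polylogarithmic dependence on $1/\varepsilon$. For $p=1$, Ene and Vladu (2019) use $\widetilde{\mathcal O}(m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ such systems. Sparsification replaces $m$ by roughly $n$ (Jambulapati et al., 2024). Our results show that one unweighted factorization gives the same power of $m$. They also show that it gives neither the logarithmic dependence on $\varepsilon$ nor the replacement of $m$ by $n$.

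**Optimization in mismatched geometries.** Euclidean rates improve when the solution lies in a known $\ell_p$ ball. This was shown for matrix games by Karmarkar et al. (2026) and for Lipschitz functions by Bullins et al. (2026). The work closest to our upper bound is that of Loginov et al. (2026). Extending a result of Ouyang for $p=1$, they obtain the rate $N^{-(1+2/p)}$ for quadratics on an $\ell_p$ ball by treating large coordinates separately. For $\kappa=1$, $\omega\equiv0$ and constant accuracy, their theorem already yields our power of $m$. We use the same exponent and the same idea of isolating large coordinates. In our setting the objective is not quadratic, and the coordinates that define the ball are hidden behind $A$.

## 2 Problem formulation and a smooth surrogate

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\psi(r):=|r|^p/p$, and $q$ is the conjugate exponent of $p$. Constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $p$. After scaling, all $n$ singular values of $A$ lie in $[1/\kappa,1]$. The regularizer $\omega:\mathbb R^n\to[0,\infty]$ is proper, closed and convex. Thus $F$ has a minimizer $u^\star$, with value $F^\star$.

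An algorithm is given $p,m,n,\kappa,\varepsilon,b,\omega$ and a point $u_0\in\operatorname{dom}\omega$. Each product with $A$ or $A^\top$ costs one unit, and all other computation is free. The goal is a point $u$ with

$$
F(u)-F^\star\le\varepsilon F_0,\qquad F_0:=F(u_0),\quad 0<\varepsilon<1. \tag{3}
$$

Our method works in stages. A stage receives $\bar u$ and $\delta\in(0,F_0]$ with $F(\bar u)-F^\star\le\delta$, and it must halve this bound. We fix such a pair for the rest of the section.

### 2.1 Localization of the residual

**Lemma 2.1.** *We have $\|A(\bar u-u^\star)\|_p\le\Delta$, where*

$$
\Delta^2:=\frac{2\delta}{p-1}(3pF_0)^{\frac{2-p}{p}}\quad(1<p<2),\qquad \Delta:=3F_0\quad(p=1).
$$

### 2.2 Smoothing the loss and the regularizer

We use the $p$-Huber function of Bubeck et al. (2018) and Xin and Deng (2026, Definition 2.1). With $c_p:=(2-p)/(2p)$, it is

$$
\phi_\rho(r):=\begin{cases}\tfrac12\rho^{p-2}r^2,&|r|\le\rho,\\ \psi(r)-c_p\rho^p,&|r|>\rho.\end{cases}
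$$

This function is nonnegative, convex and $\rho^{p-2}$-smooth, and $0\le\psi-\phi_\rho\le c_p\rho^p$. Choose $\rho$ by $c_pm\rho^p=\delta/8$, and set

$$
L:=\rho^{p-2},\qquad f_\rho(u):=\sum_{i=1}^m\phi_\rho((Au-b)_i),\qquad F_\rho:=f_\rho+\omega .
$$

Then $f_\rho$ is $L$-smooth and $F-\delta/8\le F_\rho\le F$. We smooth $\omega$ by a tilted Moreau envelope:

$$
H(u):=f_\rho(u)+\min_w\big\{\omega(w)+\langle\nabla f_\rho(\bar u),w-u\rangle+12L\|w-u\|^2\big\}. \tag{4}
$$

The minimizer $w(u)$ in (4) is given by one proximal evaluation.

**Proposition 2.2.** *The function $H$ is convex, coercive and $25L$-smooth, and $H\le F$. If $H(u)\le F^\star+\delta/8$, then $F(w(u))\le F^\star+\delta/2$.*

## 3 Optimal matrix–vector complexity

Subsection 3.1 describes the method, Subsection 3.2 bounds its cost, and Subsection 3.3 gives the matching lower bound. All proofs are in Appendix A.

### 3.1 Subspace minimization with frozen coordinates

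We minimize $H$ over a growing subspace that contains all previous gradients, as in Narkiss and Zibulevsky (2005) and Drori and Taylor (2020). The gradients are then mutually orthogonal. If $z$ is the sum of the normalized gradients, the error is controlled by

$$
\langle z,\bar u-u^\star\rangle=\big\langle A(A^\top A)^{-1}z,\;A(\bar u-u^\star)\big\rangle\le\Delta\,\|A(A^\top A)^{-1}z\|_q . \tag{5}
$$

We therefore want to keep the coordinates of $A(A^\top A)^{-1}z$ small. Adding a vector $a$ to the subspace freezes $\langle a,z\rangle$, because all later gradients are orthogonal to $a$.

Applying $(A^\top A)^{-1}$ accurately each time would cost an extra logarithmic factor. We avoid it by expanding the inverse in a series and freezing coordinates of each term separately. For odd $\ell$, let $\pi_\ell$ be the polynomial of degree $(\ell-1)/2$ defined by $\pi_\ell(s^2)=\sin(\ell\arcsin s)/(\ell s)$. It satisfies

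$$
\pi_\ell(0)=1,\qquad|\pi_\ell(s^2)|\le\min\{1,1/(\ell s)\}\quad(0<s\le1). \tag{6}
$$

Let $k:=\lceil\kappa\rceil$ and $E:=\pi_{2k+1}(A^\top A)$, so that $\|E\|\le1/2$. For $j\ge0$, set

$$
M_j:=A(A^\top A)^{-1}(I-E)E^j,\qquad h_j:=2k^{3/2}2^{-j/2}.
$$

Then $\sum_jM_j=A(A^\top A)^{-1}$ and $\|M_j\|\le2k2^{-j}$. The matrix $(A^\top A)^{-1}(I-E)$ is a polynomial of degree $k-1$ in $A^\top A$. Hence applying $M_j$ or $M_j^\top$ takes fewer than $2k(j+1)$ products.

**Algorithm 1** (one stage)

*Input:* $\bar u$, $\delta$, and an integer $N\ge1$.

*Initialize:* $T=kN$, $V_1=\{0\}$, $z_0=0$, and $S_j=\emptyset$ for all $j\ge0$.

For $t=1,\dots,T$:

1. Let $x_t$ minimize $H$ on $\bar u+V_t$, and set $g_t=\nabla H(x_t)$. If $g_t=0$, return $w(x_t)$.
2. Set $z_t=z_{t-1}+g_t/\|g_t\|$ and $V_{t+1}=V_t+\operatorname{span}\{g_t\}$.
3. For each $j$ such that $k2^j$ divides $t$, compute $M_jz_t$. For every $i\notin S_j$ with $|(M_jz_t)_i|>h_j$, add $i$ to $S_j$ and add $M_j^\top e_i$ to $V_{t+1}$.

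*Output:* $w(x_{T+1})$, where $x_{T+1}$ minimizes $H$ on $\bar u+V_{T+1}$.

Each vector is multiplied by $A$ when it enters the subspace. The minimizations therefore need no further products.

**Lemma 3.1.** *Algorithm 1 uses at most $20kN$ products. If it completes all $T$ iterations, then*

$$
\|A(A^\top A)^{-1}z_T\|_q\le14k^{3/2}N^{1/q}.
$$

Orthogonality alone would give $N^{1/2}$ in place of $N^{1/q}$.

### 3.2 Upper bound

**Theorem 3.2.** *Let $1\le p<2$. With*

$$
N=\Big\lceil\big(800\,\Delta\sqrt{L/\delta}\big)^{\frac{2p}{2+p}}\Big\rceil,
$$

*Algorithm 1 returns a point with objective gap at most $\delta/2$. Starting at $u_0$ and running it for $\delta=F_0,F_0/2,\dots$ attains (3) with $\mathcal O(\kappa\,\mathcal N_p(m,\varepsilon))$ products.*

### 3.3 Lower bound

The hard instances hide the null vector of a random matrix. Let $U\in\mathbb R^{2d\times d}$ be uniformly distributed among matrices with orthonormal columns, and let $B$ consist of its first $d-1$ rows. Almost surely, $\ker B$ is spanned by a unit vector $v$.

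**Lemma 3.3.** *If a randomized algorithm makes at most $t$ products with $U$ and $U^\top$ and returns a unit vector $\hat u$, then $\mathbb E\langle\hat u,v\rangle^2\le28(t+1)/d$.*

To repair the conditioning of $B$, we append about $d/\kappa$ rows and give them large residuals. Because $p<2$, the loss has little curvature on these rows. They control the smallest singular value, while the rows of $B$ still force every good solution to point near $v$.

Write $\nu:=1$ if $p=1$ and $\nu:=2$ otherwise.

**Proposition 3.4.** *There are absolute constants $K_0\ge1$ and $\mu,\eta\in(0,1)$ with the following property. Let $1\le p<2$ and $0<\tau\le1/2$, and let $d\ge1000$ and $m'\ge2d$ be integers. Consider either of the cases*

$$
\text{(I)}\ \ \lambda=1,\ K=d+1;\qquad\qquad\text{(II)}\ \ 1/d\le\lambda\le1,\ K=\lceil K_0\lambda d\rceil .
$$

*Suppose that*

$$
K\,(\tau^2K/m')^{\frac{2-p}{2p}}\le\eta. \tag{7}
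$$

*Then for every randomized algorithm making at most $d/100$ products, there is an instance with $A\in\mathbb R^{(8K+m')\times(d+3K)}$, $\omega\equiv0$ and $u_0=0$ such that:*

- *(a) $A^\top A=I$ in case (I), and the singular values of $A$ lie in $[\lambda/\sqrt6,1]$ in case (II);*
- *(b) $F_0/2\le F^\star\le(1-2\mu\tau^\nu)F_0$;*
- *(c) with probability greater than $1/3$, the output has objective value greater than $(1-\mu\tau^\nu)F_0$.*

**Theorem 3.5.** *There are absolute constants $c,n_0>0$, and for each $p\in[1,2)$ a constant $\varepsilon_p>0$, with the following property. Let $n\ge n_0$, $m\ge2n$, $\kappa\ge1$ and $0<\varepsilon\le\varepsilon_p$. Consider a randomized algorithm making at most*

$$
c\min\{n,\ \kappa\,\mathcal N_p(m,\varepsilon)\}
$$

*products. There is an instance with singular values in $[1/\kappa,1]$, $\|A\|=1$, $\omega\equiv0$ and $F_0\le2F^\star$ on which its output $u$ satisfies*

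$$
F(u)-F^\star>\max\big\{\varepsilon F_0,\ \tfrac12(F_0-F^\star)\big\}
$$

*with probability greater than $1/3$.*

Since $F^\star\le F_0$, the lower bound also applies to finding a $(1+\varepsilon)$-approximation. Taking $\kappa=1$ and $\varepsilon$ small shows that even halving the initial gap $F_0-F^\star$ needs $\Omega(n)$ products in the worst case. This rules out a dimension-free linear rate.

**Corollary 3.6.** *Let $m,n,\varepsilon$ be as in Theorem 3.5. Suppose that $A$ has full column rank and that $A^\top A$ is given to the algorithm. Then the deterministic and randomized complexities of (3) are both $\Theta(\min\{n,\mathcal N_p(m,\varepsilon)\})$.*

**Corollary 3.7.** *Let $1\le p<2$, $\Lambda,D>0$ and $Q\ge1$. Suppose that $m\ge2n$ and $n\ge20000\,Q$. For every randomized algorithm making at most $Q$ products, there is an instance with $A^\top A=\Lambda^2I$, $\omega\equiv0$ and $\|u_0-u^\star\|\le D$ on which*

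$$
F(u)-F^\star=\Omega\big(m^{1-p/2}(\Lambda D/Q)^p\big)
$$

*with probability greater than $1/3$.*

When $A^\top A=\Lambda^2I$, a least-squares or ridge solve costs one product. Corollary 3.7 therefore also covers methods, such as ADMM, that use these solves.

## 4 Conclusion

For $1\le p<2$, the matrix–vector complexity of $\ell_p$ regression is the product of two factors, capped at $n$. One is the condition number, which a factorization removes. The other is $\mathcal N_p(m,\varepsilon)$, which comes from the loss and persists for orthonormal columns.

Our bounds count products only. Algorithm 1 stores its search space and solves its subproblems exactly, and we make no claim about its running time.

## A Proofs

### A.1 Proofs for Section 2

#### A.1.1 Proof of Lemma 2.1

Let $r=A\bar u-b$, $r^\star=Au^\star-b$ and $a_i=\max\{|r_i|,|r_i^\star|\}$. Since $\omega\ge0$, $F(\bar u)\le2F_0$ and $F^\star\le F_0$,

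$$
\sum_ia_i^p\le\|r\|_p^p+\|r^\star\|_p^p\le3pF_0 .
$$

For $p=1$, the triangle inequality finishes the proof.

For $p>1$, omit the coordinates with $a_i=0$. Optimality gives $-A^\top\psi'(r^\star)\in\partial\omega(u^\star)$. Also, $\psi''\ge(p-1)a_i^{p-2}$ almost everywhere between $r_i^\star$ and $r_i$. Hence

$$
\delta\ge\sum_i\big[\psi(r_i)-\psi(r_i^\star)-\psi'(r_i^\star)(r_i-r_i^\star)\big]\ge\frac{p-1}2\sum_ia_i^{p-2}(r_i-r_i^\star)^2 .
$$

Hölder's inequality now gives

$$
\|r-r^\star\|_p^2\le\Big(\sum_ia_i^{p-2}(r_i-r_i^\star)^2\Big)\Big(\sum_ia_i^p\Big)^{\frac{2-p}p}\le\Delta^2 .\qquad\square
$$

#### A.1.2 Proof of Proposition 2.2

Let $\bar g=\nabla f_\rho(\bar u)$. The function $H$ is the sum of $f_\rho-\langle\bar g,\cdot\rangle$ and the $24L$-smooth Moreau envelope of $\omega+\langle\bar g,\cdot\rangle$. It is therefore convex and $25L$-smooth. Taking $w=u$ gives $H\le F_\rho\le F$. Since $\omega\ge0$, we have $H\ge f_\rho-\|\bar g\|^2/(48L)$, so $H$ is coercive.

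Let $u_\rho$ minimize $F_\rho$, and put $e(x)=F_\rho(x)-F_\rho(u_\rho)$. Smoothness, convexity and $-\nabla f_\rho(u_\rho)\in\partial\omega(u_\rho)$ give

$$
\|\nabla f_\rho(x)-\nabla f_\rho(u_\rho)\|^2\le2Le(x).
$$

For $w=w(u)$ it follows that $\|\nabla f_\rho(w)-\bar g\|^2\le4L(e(w)+e(\bar u))$. By convexity of $f_\rho$,

$$
F_\rho(w)\le H(u)+\langle\nabla f_\rho(w)-\bar g,w-u\rangle-12L\|w-u\|^2\le H(u)+\frac{e(w)+e(\bar u)}{12}.
$$

We have $F^\star-\delta/8\le F_\rho(u_\rho)\le F^\star$. Thus $e(\bar u)\le9\delta/8$, and the hypothesis gives $H(u)-F_\rho(u_\rho)\le\delta/4$. Consequently $\frac{11}{12}e(w)\le\frac{11}{32}\delta$, that is, $e(w)\le3\delta/8$. Finally,

$$
F(w)\le F_\rho(w)+\delta/8\le F^\star+\delta/2.\qquad\square
$$

### A.2 Proofs of the upper bound

#### A.2.1 Proof of Lemma 3.1

Optimality of $x_t$ gives $g_t\perp V_t$. The gradients are therefore orthogonal, and $\|z_t-z_s\|^2=t-s$ for $s\le t$. In particular,

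$$
\|M_j(z_t-z_s)\|\le2k2^{-j}\sqrt{k2^j}=h_j\qquad\text{if }0\le t-s\le k2^j. \tag{8}
$$

Call each computation of $M_jz_t$ in Step 3 an inspection of level $j$. At time $0$ and after each such inspection, every coordinate of $M_jz_t$ outside $S_j$ has magnitude at most $h_j$. By (8), its magnitude stays at most $2h_j$ up to and including the next inspection. Once $i$ enters $S_j$, all later gradients are orthogonal to $M_j^\top e_i$, so $(M_jz_t)_i$ never changes again.

Thus $\|M_jz_T\|_\infty\le2h_j$ for every $j$, including levels that are never inspected. For $y=A(A^\top A)^{-1}z_T$ we obtain

$$
\|y\|_\infty\le\sum_j2h_j\le14k^{3/2},\qquad\|y\|\le k\sqrt T=k^{3/2}\sqrt N .
$$

The norm bound follows from $\|y\|_q\le\|y\|_\infty^{1-2/q}\|y\|^{2/q}$.

Frozen coordinates keep magnitude greater than $h_j$. Hence at all times

$$
|S_j|\le\|M_j\|^2T/h_j^2\le N2^{-j}.
$$

Level $j$ is also inspected at most $N2^{-j}$ times. Each inspection costs at most $2k(j+1)$ products. So does each frozen coordinate, including the product of $A$ with $M_j^\top e_i$. Steps 1 and 2 cost two products per iteration, and computing $A\bar u$ and $\nabla f_\rho(\bar u)$ costs two more. The total is at most

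$$
2+2kN+4kN\sum_{j\ge0}(j+1)2^{-j}\le20kN.\qquad\square
$$

#### A.2.2 Proof of Theorem 3.2

If some $g_t$ vanishes, then $H(x_t)\le H(u^\star)\le F^\star$, and Proposition 2.2 applies.

Otherwise, suppose for contradiction that $H(x_{T+1})>F^\star+\delta/8$. The values $H(x_t)$ are nonincreasing and $x_t-\bar u\in V_t$. Thus, for $t\le T$,

$$
\delta/8<H(x_t)-H(u^\star)\le\langle g_t,x_t-u^\star\rangle=\langle g_t,\bar u-u^\star\rangle .
$$

Divide by $\|g_t\|$, sum over $t$, and apply (5) and Lemma 3.1:

$$
\frac\delta8\sum_{t=1}^T\frac1{\|g_t\|}\le14\Delta k^{3/2}N^{1/q}. \tag{9}
$$

The point $x_t-g_t/(25L)$ belongs to $\bar u+V_{t+1}$, so $\|g_t\|^2\le50L(H(x_t)-H(x_{t+1}))$. Since $H(x_1)\le F^\star+\delta$, we get $\sum_t\|g_t\|^2\le50L\delta$. By Jensen's inequality,

$$
\sum_{t=1}^T\frac1{\|g_t\|}\ge\frac{(kN)^{3/2}}{\sqrt{50L\delta}} .
$$

Together with (9), this gives $N^{(2+p)/(2p)}\le112\sqrt{50}\,\Delta\sqrt{L/\delta}$. Since $112\sqrt{50}<800$, this contradicts the choice of $N$. Proposition 2.2 now shows that the stage halves the gap.

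We have $L=(8c_pm/\delta)^{(2-p)/p}$. Substituting $\Delta$ gives $N=\mathcal O(\mathcal N_p(m,\delta/F_0))$, both for $p=1$ and for $p>1$. A stage is needed only while $\delta>\varepsilon F_0$. The cost bounds form a geometric series with sum $\mathcal O(\kappa\,\mathcal N_p(m,\varepsilon))$. $\square$

### A.3 Proofs of the lower bound

We use the following published facts.

- **(F1)** There is an absolute $c_0\in(0,1)$ such that, whenever $r\le M/2$, some $R\in\mathbb R^{M\times r}$ with $R^\top R=I$ satisfies $\|Rs\|_1\ge c_0\sqrt M\|s\|$ for all $s$ (Kashin, 1977). By Hölder's inequality, $\|Rs\|_p^p\ge c_0^pM^{1-p/2}\|s\|^p$. Xin and Deng (2026) use this embedding in their lower bound.
- **(F2)** A standard Gaussian $M\times r$ matrix has norm greater than $\sqrt M+\sqrt r+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F3)** A standard Gaussian $r\times r$ matrix has smallest singular value at most $t/\sqrt r$ with probability at most $2.35t$ (Sankar et al., 2006).
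- **(F4)** Let $\widehat\Sigma$ be the empirical second-moment matrix of $K$ independent $N(0,\Sigma)$ vectors, with $\|\Sigma\|=1$. Then $\mathbb E\|\widehat\Sigma-\Sigma\|\le C\max\{\sqrt{\operatorname{tr}\Sigma/K},\operatorname{tr}\Sigma/K\}$ for an absolute $C$ (Koltchinskii and Lounici, 2017).

#### A.3.1 Proof of Lemma 3.3

We may assume that the algorithm is deterministic and that $28(t+1)\le d$. Regard $U$ as the first $d$ columns of a Haar matrix $O$ of order $2d$. Let $V$ be the span of the first $d$ coordinate vectors and $W$ the span of the last $d+1$. Then $v$ spans $V\cap O^{-1}W$. Write $\Pi_X$ for the orthogonal projection onto a subspace $X$.

We allow arbitrary queries to $O$ and $O^\top$, and count $\hat u$ as a final query to $O$. At any time, the transcript specifies $O$ on a subspace $X$. Put $Y=OX$. By invariance of Haar measure and induction on the queries, the restriction $O:X^\perp\to Y^\perp$ is conditionally a uniformly random isometry.

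We reveal extra information to keep $Y$ invariant under $\Pi_W$. After subtracting known components, a nontrivial query reveals a pair $y=Ox$ of unit vectors with $x\perp X$ and $y\perp Y$. We also reveal $O^\top\Pi_Wy$. This enlarges $Y$ by $\Pi_Wy$ and $(I-\Pi_W)y$, both orthogonal to $Y$, so invariance is preserved. Throughout, $\dim X\le2(t+1)\le d/2$.

Consider the potential $\|\Pi_Xv\|^2=\|\Pi_YOv\|^2$. Since $Ov\in W$, a query increases it by

$$
\frac{\langle\Pi_Wy,Ov\rangle^2}{\|\Pi_Wy\|^2}=\frac{\langle x,v\rangle^2}{\|\Pi_Wy\|^2}, \tag{10}
$$

or by zero if $\Pi_Wy=0$. We bound the expectation of (10) given the preceding transcript. Let $a=\dim(W\cap Y^\perp)\ge d/2$.

*Queries to $O^\top$.* Here $y$ is determined by the transcript. Multiply $O$ on the left by an orthogonal map of $W\cap Y^\perp$, extended by the identity. This preserves the conditional law of $O$ and the line spanned by $v$. Hence the component of $Ov$ in $W\cap Y^\perp$ is uniformly oriented, up to sign. The expectation of (10) is at most $1/a\le2/d$.

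*Queries to $O$.* Here $x$ is determined by the transcript, and so are the subspaces

$$
V'=\{u\in V:O\Pi_Xu\in W\},\qquad S=\Pi_{X^\perp}V' .
$$

We have $\dim V'\ge d/2$, because $V'\supseteq V\cap X^\perp$. Also $v\in V'$, because $\Pi_Y$ and $\Pi_W$ commute.

If $V'$ contains a nonzero vector of $X$, that vector is a multiple of $v$, and (10) vanishes. Otherwise $\dim S\ge d/2$, and $S\cap O^{-1}W$ is exactly the line spanned by $\Pi_{X^\perp}v$. Let $G$ be an orthogonal map of $S$, extended by the identity. Replacing $O$ by $OG$ preserves the conditional law and moves this line by $G^{-1}$. The line is therefore uniform in $S$, and

$$
\mathbb E\langle x,v\rangle^4\le3/(\dim S)^2\le12/d^2 .
$$

The vector $y$ is uniform on the unit sphere of $Y^\perp$, which has dimension $a'\le2d$ as a subspace. The inverse moments of the beta distribution give

$$
\mathbb E\|\Pi_Wy\|^{-4}=\frac{(a'-2)(a'-4)}{(a-2)(a-4)}\le64 .
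$$

By Cauchy–Schwarz, the expectation of (10) is at most $28/d$.

After the last query we have $\hat u\in X$, so $\langle\hat u,v\rangle^2\le\|\Pi_Xv\|^2$. Summing over the $t+1$ queries proves the lemma. $\square$

#### A.3.2 Spectral estimates and padding

Let $0=s_0<s_1\le\dots\le s_{d-1}\le1$ be the square roots of the eigenvalues of $B^\top B$. Define

$$
\mathrm r(\lambda):=1+\sum_{i=1}^{d-1}\min\{1,\lambda^2/s_i^2\}.
$$

**Lemma A.1.** *For $d\ge1000$, we have $s_1\ge1/(900d)$ with probability at least $0.99$. Moreover, $\mathbb E\,\mathrm r(\lambda)\le13\lambda d$ for $\lambda\ge1/d$.*

*Proof.* Write $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian, and let $G$ consist of the first $d-1$ rows of $\Gamma$. By (F2), $\|\Gamma\|^2\le9d$ except with probability $e^{-d/6}$. On this event, $BB^\top\succeq GG^\top/(9d)$. Applying (F3) with $t=1/300$ to the first $d-1$ columns of $G$ proves the first claim.

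Let $j=\lceil\lambda d\rceil+1\le3\lambda d$. If $j\ge d$, the second claim follows from $\mathrm r(\lambda)\le d$. Otherwise, let $G_j$ consist of the first $d-j$ rows of $G$. On the same event, Cauchy interlacing gives

$$
\sum_{i\ge j}s_i^{-2}\le9d\operatorname{tr}(G_jG_j^\top)^{-1}.
$$

The inverse Wishart mean is $\mathbb E\operatorname{tr}(G_jG_j^\top)^{-1}=(d-j)/(j-1)\le1/\lambda$. Hence $\mathbb E\,\mathrm r(\lambda)\le3\lambda d+9\lambda d+de^{-d/6}\le13\lambda d$. $\square$

We now define a padding matrix $P\in\mathbb R^{K\times d}$. In case (I), it consists of the last $d+1$ rows of $U$. In case (II), it has $N(0,\lambda^2/K)$ entries, independent of each other and of $U$.

Choose an odd $\ell\in[d/400,d/200]$ and an independent $g\sim N(0,I_d)$, and set $w=\pi_\ell(B^\top B)g$.

**Lemma A.2.** *There are absolute constants $K_0\ge1$ and $\alpha\in(0,1)$ such that, with probability at least $0.9$, we have $s_1\ge1/(900d)$,*

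$$
\tfrac12(\lambda^2I+B^\top B)\preceq P^\top P+B^\top B\preceq\tfrac32(\lambda^2I+B^\top B), \tag{11}
$$

*and*

$$
|\langle Pv,Pw\rangle|\ge\alpha\|Pv\|\|Pw\|>0. \tag{12}
$$

*Proof.* By (6), $\langle w,v\rangle=\langle g,v\rangle$ is standard normal, and $\mathbb E\|w\|^2\le\mathbb E\,\mathrm r(1/\ell)\le5200$. With probability at least $0.98$, the vector $\hat w=w/\|w\|$ therefore satisfies

$$
|\langle\hat w,v\rangle|\ge\alpha_0:=0.01/\sqrt{520000}.
$$

Set $\alpha=\alpha_0/4$.

In case (I), $P^\top P+B^\top B=I$, which gives (11). Also $\langle Pv,Pw\rangle=\langle v,w\rangle$ and $\|P\|\le1$, which gives (12).

In case (II), put $\Sigma=\lambda^2(\lambda^2I+B^\top B)^{-1}$. Then $\|\Sigma\|=1$, and $\operatorname{tr}\Sigma\le\mathrm r(\lambda)\le1300\lambda d$ with probability at least $0.99$. Condition on such a $U$. If $K_0$ is large enough, (F4) and Markov's inequality give

$$
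\|\Sigma^{1/2}(\lambda^{-2}P^\top P-I)\Sigma^{1/2}\|\le1/2
$$

with probability at least $0.99$. This is equivalent to (11).

Next condition on $U$ and $g$. For $x,x'\in\{v,\hat w\}$, the variable $\lambda^{-2}\langle Px,Px'\rangle$ has mean $\langle x,x'\rangle$ and variance at most $2/K\le2/K_0$. For large $K_0$, all three such variables are within $\alpha_0/2$ of their means with probability at least $0.99$. This gives (12).

Including the event from Lemma A.1, the failure probabilities sum to at most $0.06$. $\square$

#### A.3.3 Proof of Proposition 3.4

Set $\mu=\alpha^2c_0^2/64$ and $\eta=c_0\mu/28800$.

*Step 1: the instance.* Take $R\in\mathbb R^{m'\times(d-1)}$ and $R_0\in\mathbb R^{2K\times(K-1)}$ from (F1). Define

$$
J=\begin{pmatrix}\mathbf 1/\sqrt{4K}&R_0/\sqrt2\\ \mathbf 1/\sqrt{4K}&-R_0/\sqrt2\end{pmatrix}\in\mathbb R^{4K\times K}.
$$

Its columns are orthonormal. Complete them to an orthogonal matrix $(J,J_\perp)$.

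The identity $|a+a'|+|a-a'|=2\max\{|a|,|a'|\}$ and (F1) give $\|Js\|_1\ge c_0\sqrt{2K}\|s\|$. The left side is the support function of $J^\top[-1,1]^{4K}$. Hence

$$
J^\top[-1,1]^{4K}\ \text{contains the Euclidean ball of radius }c_0\sqrt{2K}. \tag{13}
$$

This is a Kashin representation in the sense of Lyubarskii and Vershynin (2010).

Choose an orthogonal $Z$, depending only on $Pw$, with $ZPw=\|Pw\|e_1$. Define $a_\pm>0$ and $\beta$ by $a_\pm^p=\beta(1\pm\tau)$ and $a_+^2+a_-^2=1$. Then $\beta=\|(1+\tau,1-\tau)\|_{2/p}^{-1}\in[1/2,1]$.

For $(u,z)\in\mathbb R^d\times\mathbb R^{3K}$, set

$$
y=JZPu+J_\perp z,\qquad A\binom uz=\begin{pmatrix}a_+y\\a_-y\\RBu\end{pmatrix},\qquad b=\begin{pmatrix}a_+\mathbf 1\\-a_-\mathbf 1\\0\end{pmatrix}.
$$

Thus $A^\top A=\operatorname{diag}(P^\top P+B^\top B,I)$.

In Steps 1–3 we work on the event of Lemma A.2. Claim (a) is immediate in case (I). In case (II), it follows from (11) after dividing the first $d$ columns by $\sqrt3$. This only rescales $u$, and we suppress it below.

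The objective is

$$
F(u,z)=\beta\sum_{i=1}^{4K}\chi(y_i)+\frac1p\|RBu\|_p^p,\qquad\chi(s):=(1+\tau)\psi(1-s)+(1-\tau)\psi(1+s).
$$

The function $\chi$ is convex, with $\chi(0)=2/p$ and $\chi'(0)=-2\tau$. Hence $F_0=8\beta K/p\in[4\beta K,8\beta K]$. Since $\chi\ge(1-\tau)\,2/p$, we have $F^\star\ge F_0/2$.

*Step 2: a good point exists.* Choose the sign of $v$ so that $\langle Pv,Pw\rangle>0$. By (13), there is $y^\circ\in[-1,1]^{4K}$ with

$$
J^\top y^\circ=c_0\sqrt{2K}\,ZPv/\|Pv\|.
$$

By (12), $\langle\mathbf 1,y^\circ\rangle=2\sqrt K(J^\top y^\circ)_1\ge2\alpha c_0K$. Every multiple $y=sy^\circ$ is attained by some $(u,z)$ with $u\in\operatorname{span}\{v\}$, and hence with $Bu=0$.

If $p=1$, then $\chi(s)=2-2\tau s$ on $[-1,1]$. Taking $y=y^\circ$ lowers the objective by at least $4\beta\tau\alpha c_0K\ge16\beta\mu\tau K$.

If $p>1$, we use $\psi(1+s)\le1/p+s+2s^2$. For $s\ge-1$, this follows from $(1+s)^{p-1}\le1+(p-1)s$. For $s<-1$, it follows from $\psi(1+s)\le s^2$. Hence $\chi(s)\le2/p-2\tau s+4s^2$. Taking $y=sy^\circ$ with $s=\tau\alpha c_0/8$ lowers the objective by at least

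$$
\beta K(4\tau\alpha c_0s-16s^2)=16\beta\mu\tau^2K .
$$

In both cases the decrease is at least $2\mu\tau^\nu F_0$, which proves (b).

*Step 3: every good point reveals $v$.* Suppose that $F(u,z)\le(1-\mu\tau^\nu)F_0$. We have $\langle\mathbf 1,y\rangle=2\sqrt K(ZPu)_1\le2\sqrt K\|Pu\|$. Convexity of $\chi$ and (F1) therefore give

$$
4\beta\mu\tau^2K+\frac{c_0^p}{p}(m')^{1-p/2}\|Bu\|^p\le4\beta\tau\sqrt K\|Pu\| .
$$

The first term shows that $\|Pu\|\ge\mu\tau\sqrt K>0$. The right side is then at most $4\mu^{1-p}(\tau\sqrt K)^{2-p}\|Pu\|^p$. Using the second term and (7),

$$
\|Bu\|\le\frac8{c_0\mu}\Big(\frac{\tau^2K}{m'}\Big)^{\frac{2-p}{2p}}\|Pu\|\le\frac{\|Pu\|}{3600K}. \tag{14}
$$

In particular $\|Bu\|\le\|Pu\|$, so (11) gives $\|Pu\|\le2\lambda\|u\|$. Since $K\ge\lambda d$,

$$
\|Bu\|\le\frac{\|u\|}{1800d}\le\frac{s_1}2\|u\| .
$$

It follows that $\langle u,v\rangle^2\ge\frac34\|u\|^2$.

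*Step 4: the reduction.* Suppose that (c) fails for every instance arising on the event of Lemma A.2. Given product access to $U$, draw $g$, and in case (II) draw $P$. Compute $w$ and $Pw$ with at most $\ell$ products. Each product with $A$ or $A^\top$ can now be simulated by one product with $U$ or $U^\top$.

Run the regression algorithm for at most $d/100$ products. Return $\hat u=u/\|u\|$, or an arbitrary unit vector if this is undefined. By Step 3,

$$
\mathbb E\langle\hat u,v\rangle^2\ge0.9\cdot\tfrac23\cdot\tfrac34=0.45 .
$$

Lemma 3.3 bounds the same expectation by $28(1/200+1/100+1/1000)=0.448$. This contradiction proves (c). $\square$

#### A.3.4 Proof of Theorem 3.5

Write $\mathcal N=\mathcal N_p(m,\varepsilon)$, and set

$$
\tau=(\varepsilon/\mu)^{1/\nu},\qquad\bar K=\frac{\eta\mu^2}4\mathcal N,\qquad d=\Big\lfloor\min\Big\{\frac n{32K_0},\frac{\kappa\bar K}{5K_0}\Big\}\Big\rfloor .
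$$

Take $n_0=32000K_0$. Choose $\varepsilon_p$ small enough that $\tau\le1/2$ and $\bar K\ge5000K_0$. Then $d\ge1000$, and $d/100\ge c\min\{n,\kappa\mathcal N\}$ for an absolute $c>0$.

Use case (I) if $\kappa<\sqrt6$. Otherwise use case (II) with $\lambda=\max\{\sqrt6/\kappa,1/d\}$. In both cases $K\le2K_0\lambda d$, so

$$
K\le n/16,\qquad K\le2K_0\max\{\sqrt6\,d/\kappa,\,1\}\le\bar K .
$$

Put $n'=n-d-3K>0$ and $m'=m-8K-n'$. Then $m'\ge m/4\ge2d$. Condition (7) is equivalent to

$$
K\le\eta^{\frac{2p}{2+p}}(m'/\tau^2)^{\frac{2-p}{2+p}} .
$$

The right side is at least $\bar K$, so (7) holds.

Extend the instances of Proposition 3.4 by a diagonal block $I_{n'}$ with zero right-hand side. The resulting matrices are $m\times n$, have norm one, and have singular values in $[1/\kappa,1]$. The values $F_0$ and $F^\star$ are unchanged.

An algorithm for the extended instances gives one for the original instances, since discarding the extra coordinates cannot increase the objective. As $\mu\tau^\nu=\varepsilon$, Proposition 3.4 provides an instance with $F_0/2\le F^\star\le(1-2\varepsilon)F_0$ on which $F(u)>(1-\varepsilon)F_0$ with probability greater than $1/3$. These inequalities imply both claimed bounds on the gap. $\square$

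#### A.3.5 Proof of Corollary 3.6

Substitute $u=(A^\top A)^{-1/2}x$. The new matrix has orthonormal columns, and the new regularizer is known and nonnegative. Theorem 3.2 applies with $\kappa=1$. Alternatively, $n$ products reveal $A$.

For the lower bound, apply Theorem 3.5 with $\kappa=1$. Its instances have $A^\top A=I$, so supplying this matrix gives no information. $\square$

#### A.3.6 Proof of Corollary 3.7

Use case (I) of Proposition 3.4 with $d=1000Q$ and $m'=2K$. Set

$$
\tau^2=2(\eta'/K)^{\frac{2p}{2-p}},
$$

where $\eta'=\eta$ for $p=1$ and $\eta'=\min\{\eta,p-1\}$ for $p>1$. Then (7) holds, $\tau K\le\sqrt2\eta'$, and $\tau^{2-p}K^p\ge(\eta')^p$.

We first bound the norm of a minimizer $(u,z)$. By (14), $\|Bu\|\le\|Pu\|\le\|y\|$. Since $A^\top A=I$, this gives $\|(u,z)\|\le\sqrt2\|y\|$. Moreover $\sum_i(\chi(y_i)-\chi(0))\le0$.

If $p=1$, then $\chi(s)\ge\chi(0)-2\tau+2(|s|-1)_+$. Hence $\|y\|\le2\sqrt K+4\tau K\le3\sqrt K$.

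If $p>1$, then $\chi''\ge p-1$ on $(-1,1)$. By convexity,

$$
\chi(s)\ge\chi(0)-2\tau s+\tfrac{p-1}2\min\{s^2,|s|\}.
$$

The function $t\mapsto\min\{t,\sqrt t\}$ is subadditive. Summing over the coordinates therefore gives

$$
\tfrac{p-1}2\min\{\|y\|^2,\|y\|\}\le4\tau\sqrt K\|y\|.
$$

Since $8\tau\sqrt K<p-1$, it follows that $\|y\|\le8\tau\sqrt K/(p-1)$.

In both cases the minimizer has norm at most $D_0:=C_p\tau^{\nu-1}\sqrt K$, where $C_p$ depends only on $p$. By Proposition 3.4, with probability greater than $1/3$ the gap exceeds

$$
\mu\tau^\nu F_0\ge2\mu\tau^\nu K=2\mu\,C_p^{-p}\,\tau^{2-p}K^p\cdot K^{1-p/2}(D_0/K)^p=\Omega\big(K^{1-p/2}(D_0/K)^p\big).
$$

It remains to match the dimensions and the scale. Stack $h=\lfloor m/(20K)\rfloor\ge1$ copies of $(A,b)$, each divided by $\sqrt h$. This keeps the columns orthonormal, uses at most $m/2$ rows, and multiplies the objective by $h^{1-p/2}$. Add an identity block and zero rows, with zero right-hand sides, to reach size $m\times n$. Finally, multiply $A$ by $\Lambda$ and $b$ by $\Lambda D/D_0$.

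These transformations are fixed in advance, and each product with the new matrix costs one product with the old one. The minimizer now has norm at most $D$, and the gap is

$$
\Omega\big((hK)^{1-p/2}(\Lambda D/K)^p\big)=\Omega\big(m^{1-p/2}(\Lambda D/Q)^p\big).\qquad\square
$$
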